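# DETECTION FROM THE ENVELOPE BELOW THE SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A known signal is to be detected in white Gaussian noise from the envelope of the input alone. In the Fourier series model of Peterson and Birdsall, with time-bandwidth product $M$, the usual $M$ envelope samples require $E/N_0$ of order $M^{1/2}$ when the signal is spread in time. This law is shown to fail when the whole envelope is known exactly.

Suppose the signal has a bounded ratio of $L^4$ to $L^2$ norm and avoids a fraction about $2/\log M$ of the band at each edge. Then an explicit receiver has vanishing error probabilities whenever $M^\gamma\le E/N_0\le M$, for any fixed $\gamma>\sqrt2-1=0.414\ldots$ The receiver constructs a local oscillator from the zeros of the noise.

Some power of $M$ is necessary: for an absolute $c>0$, no envelope receiver detects a typical known Gaussian signal with $E/N_0\le M^c$. The best exponent is not determined.

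## 1. CONCEPTS AND THEORETICAL RESULTS

### 1.1 Introduction

An envelope detector discards phase, and weak signals suffer for it. Peterson and Birdsall computed the loss in Section 4.5 of Ref. 1. For a pulse of energy $E$ occupying $M$ samples, their optimum video receiver has detection index $d=(2E/N_0)^2/4M$. Thus $E/N_0$ must grow like $\sqrt M$, whereas a coherent receiver needs no growth with $M$. The same law governs noncoherent integration of radar pulses (Ref. 2).

Their calculation represents the detector output by samples spaced $1/W$ apart. These samples do not determine the envelope. Does the square-root law belong to the envelope, or only to the samples? Since $2M-1$ samples determine the whole envelope, one might expect to gain at most a constant factor. In fact the exponent changes.

Two lines of earlier work are close to this question. First, the envelope determines the input up to a constant phase and one of $2^{M-1}$ choices of zeros (Ref. 3). It follows that envelope detection costs at most one bit of capacity per dimension (Refs. 4, 5). That bound permits a loss of $M$ bits, and does not decide a weak-signal problem. Second, a strong carrier at the band edge removes the ambiguity (Refs. 6, 7). Here no such carrier is sent, and the noise at the band edge takes its place. I know of no earlier exponent below $1/2$ for the signals treated here.

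### 1.2 Description of Signals and Noise

As in Appendix D of Ref. 1, inputs are finite Fourier series. Let $M=WT$ and $n=M-1$. A complex input is a polynomial $p$ of degree at most $n$, evaluated on the unit circle. Unmarked integrals are averages over that circle, and $\|\cdot\|$ is the $L^2$ norm.

The noise $w=\sum_{k=0}^n w_kz^k$ has independent standard complex Gaussian coefficients. The input is $p=w$ or $p=s+w$, where $\|s\|^2=E/N_0$. A *video receiver* knows $s$ and observes $|p|$ on the circle. The carrier phase of $s$ does not affect the distribution of $|p|$. Put

$$m=\lceil M/\log M\rceil,\quad K=\lfloor M/\log^3M\rfloor,\quad r=1-\frac1K,\quad \mu=\frac{\sqrt2-1}2 .$$

A signal belongs to $\mathcal S(\kappa)$ if

$$s_k=0\ \text{ unless }\ 2m\le k\le n-2m,\qquad \|s\|_4\le\kappa\|s\| .$$

A sinusoid in the middle of the band belongs to $\mathcal S(1)$.

### 1.3 The Receiver

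Let $p^*(z)=z^n\overline{p(1/\bar z)}$. The polynomial $H=pp^*$ equals $z^n|p|^2$ on the circle, so the receiver knows it. For a function $G$ analytic in the unit disc, define

$$U_G(z)=\prod_{G(\zeta)=0,\ |\zeta|<r}\frac{|\zeta|-z\bar\zeta}{1-z\bar\zeta}. \tag{1.1}$$

The zeros of $U_G$ are the radial projections of these zeros of $G$ onto the circle. The *reference* $u$ is the Taylor polynomial of $U_H$ formed from the terms of degree less than $m$. The receiver output is

$$Z=\int |p|^2\,\bar s\,u. \tag{1.2}$$

The squared envelope contains the beat $s\bar w$ between signal and noise. This beat contributes $\int|s|^2\bar w u$ to $Z$, so it can be detected to the extent that $u$ resembles $w$.

### 1.4 Theoretical Results

Limits are taken as $M\to\infty$, with $\kappa$ fixed. Theorem 1 is the classical law, included for comparison.

**Theorem 1:** If $s\in\mathcal S(\kappa)$ and $E/N_0=o(M^{1/2})$, every receiver using only the envelope at the $M$th roots of unity has $P_{SN}(A)-P_N(A)\to0$. Here $A$ is the event that the receiver reports a signal.

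**Theorem 2:** Fix $\varepsilon>0$, and let $A$ be the criterion $|Z|>\|s\|M^{\mu-1/2+\varepsilon/4}$. Then $P_N(A)\to0$ and $P_{SN}(A)\to1$, uniformly over $s\in\mathcal S(\kappa)$ with

$$M^{\sqrt2-1+\varepsilon}\le E/N_0\le M.$$

The next theorem gives partial phase retrieval for white noise. For comparison, a fixed waveform has squared correlation of order $1/M$ with $w$.

**Theorem 3:** Fix $\varepsilon>0$. With noise alone, and with probability tending to one,

$$\frac{|\int u\bar w|^2}{\|u\|^2\|w\|^2}\ge M^{1-\sqrt2-\varepsilon}.$$

**Theorem 4:** There is an absolute $c>0$ with the following property. Let $s_k$, $2m\le k\le n-2m$, be independent centered complex Gaussians with common variance at most $M^{c-1}$, and let the other coefficients vanish. Then the total variation distance between the distributions of $|s+w|$ and $|w|$, computed for fixed $s$, tends to zero in mean over $s$.

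For these random signals $\mathbb E\|s\|_4^4=2(\mathbb E\|s\|^2)^2$, so $\|s\|_4/\|s\|$ is bounded in probability. At energy $E/N_0\sim M^\gamma$ they are therefore undetectable if $0<\gamma\le c$, and reliably detectable if $\sqrt2-1<\gamma<1$.

## 2. MATHEMATICAL THEORY

### 2.1 Introduction

The letters $C,c$ now denote positive constants which may change from line to line. "With high probability" means with probability tending to one, uniformly in the signal. "Negligible" means smaller than every power of $1/M$, with high probability. We use the standard bound $C\sqrt{k\log M}$ for the expected maximum modulus, on the circle, of a polynomial of degree at most $n$ with $k$ independent standard Gaussian coefficients and no other terms.

Let $f=\sum_{k\ge0}a_kz^k$ and $g=\sum_{k\ge0}b_kz^k$ be independent series with independent standard complex Gaussian coefficients. Peres and Virág (Ref. 8, Theorem 1) proved that the zeros of $f$ form the determinantal process of the Bergman space. This space has orthonormal basis $e_j=\sqrt{j+1}\,z^j$ for normalized area measure on the disc.

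We need three standard consequences (Ref. 9). The expected number of zeros in $|z|<R$ is $R^2/(1-R^2)$. The variance of $\sum\psi(\zeta)$ is at most $\mathbb E\sum|\psi(\zeta)|^2$. Finally, if $\phi$ is bounded and equals one outside a compact set, then

$$\mathbb E\prod_{f(\zeta)=0}\phi(\zeta)=\det T_\phi, \tag{2.1}$$

where $T_\phi$ is multiplication by $\phi$ followed by projection onto the Bergman space.

Each factor of (1.1) equals $(1-v)/(|\zeta|^{-1}-v)$, with $v=z\bar\zeta/|\zeta|$. Its modulus is at most one when $\operatorname{Re}v\le(1+|\zeta|^{-1})/2$. Hence

$$|U_G|\le1\ \text{ on }\ |z|\le1+\tfrac1{2K},\qquad |(U_G)_k|\le\left(1+\tfrac1{2K}\right)^{-k}. \tag{2.2}$$

Since $m/K\ge\log^2M$, the terms of degree $m$ or more are negligible.

**Lemma 1:** Let $\tilde f$ be a random polynomial of degree at most $n$ whose first $m$ coefficients are those of $f$. Suppose its coefficients have second moments at most $2M$. Then $\|U_{\tilde f}-U_f\|_\infty\le M^{-10}$ with high probability.

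The proof is in Appendix A. Since $U_H=U_pU_{p^*}$, this lemma will let us replace $u$ by $U=U_fU_g$.

### 2.2 The Sampled Envelope

*Proof of Theorem 1:* The samples $p(t_i)/\sqrt M$ are independent complex Gaussians of unit variance. By Eq. (4.114) of Ref. 1, the second moment of the likelihood ratio of their moduli, with noise alone, is

$$\prod_i I_0\!\left(\frac{2|s(t_i)|^2}M\right)\le\exp\left(\sum_i\frac{|s(t_i)|^4}{M^2}\right)\le\exp\frac{2\|s\|_4^4}{M}.$$

The last step holds because each residue class modulo $M$ contains at most two frequencies of $|s|^2$. Thus the variance of the likelihood ratio tends to zero. ∎

### 2.3 The Energy of the Reference

**Lemma 2:** $\mathbb E\left|\log U_f(0)+\tfrac12\log K\right|\le C$.

*Proof:* Let $\nu$ be the number of zeros in $|z|<r$. Jensen's formula gives

$$\log U_f(0)=\log|a_0|+\nu\log r-\int\log|f(rt)|.$$

Here $\mathbb E\nu\le K$, $|\log r|\le2/K$, and $\sqrt{1-r^2}\,f(rt)$ is standard Gaussian. ∎

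We next compute exactly the effect of moving the zeros radially. Let $\alpha(\zeta)=A(|\zeta|)\zeta/|\zeta|$, where the function $A$ is bounded and nonnegative, and $A(\rho)=\rho$ near $\rho=1$. Define

$$F(z)=\prod_{f(\zeta)=0}\frac{1-z\overline{\alpha(\zeta)}}{1-z\bar\zeta}=\sum_kF_kz^k,\qquad d_k=\mathbb E|F_k|^2 .$$

Using the area inner product, put

$$\beta_j=\langle\alpha e_j,e_{j+1}\rangle,\qquad v_j=\|\alpha e_j\|^2-\beta_j^2 .$$

Thus $\sqrt{v_j}$ is the distance from $\alpha e_j$ to the line spanned by $e_{j+1}$.

**Lemma 3:** Give the interval $\{l,\dots,j\}$ of nonnegative integers the weight $\beta_l^2\cdots\beta_{j-1}^2v_j$. Give a family of disjoint intervals the product of their weights. Then $d_k$ is the total weight of all families containing $k$ integers in all.

*Proof:* Let $x>0$ be small. By rotation invariance and (2.1),

$$\sum_kd_kx^{2k}=\mathbb E|F(x)|^2=\det T_\phi,\qquad \phi=\frac{|1-x\alpha|^2}{|1-x\zeta|^2}.$$

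Put $S=T_\zeta$, $B=T_\alpha$, $D=\operatorname{diag}(v_j)$ and $Q=(I-xS)^{-1}$. Then $Be_j=\beta_je_{j+1}$ and $T_{|\alpha|^2}=B^*B+D$. Since $Q$ is multiplication by an analytic function,

$$T_\phi=Q^*\left[(I-xB)^*(I-xB)+x^2D\right]Q.$$

The operators $S-B$ and $D$ are of trace class, because their entries decay exponentially. The operator $(I-xB)Q=I+x(S-B)Q$ is triangular with unit diagonal, so its determinant is one. Factoring it and its adjoint out of $T_\phi$ gives

$$\det T_\phi=\det(I+x^2D\Omega),\qquad \Omega=(I-xB)^{-1}(I-xB^*)^{-1}.$$

Now $\Omega$ is the covariance matrix of the Markov chain $\eta_0=\xi_0$, $\eta_j=x\beta_{j-1}\eta_{j-1}+\xi_j$, with independent standard Gaussian $\xi_j$. Its principal minor on $j_1<\dots<j_q$ is therefore a product of conditional variances:

$$\prod_{i=1}^q\ \sum_{l=j_{i-1}+1}^{j_i}x^{2(j_i-l)}\beta_l^2\cdots\beta_{j_i-1}^2,\qquad j_0=-1.$$

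Expand the determinant in principal minors and compare powers of $x$. ∎

**Lemma 4:** Suppose $A=1$ on $(0,r)$ and $|A(\rho)-1|\le2(1-\rho)$ on $[r,1)$. Then

$$d_k\le C(1+k)^{-3/4}(1+k/K)^C, \tag{2.3}$$

uniformly in $A$. If $A(\rho)=\rho$ on $[r,1)$, so that $F=U_f/U_f(0)$, then also

$$\sum_kd_k\le CK^\mu,\qquad d_k\le CK^\mu r^k. \tag{2.4}$$

*Proof:* For $A\equiv1$, integration gives

$$\beta_j=\frac{2\sqrt{(j+1)(j+2)}}{2j+3}\le1,\qquad v_j=\frac1{(2j+3)^2}.$$

Our $A$ changes $\beta_j$ and $\sqrt{v_j}$ by at most $\|(A-1)e_j\|$, and

$$\|(A-1)e_j\|^2\le8(j+1)\int_r^1(1-\rho)^2\rho^{2j+1}d\rho\le\frac{C(j+1)}{(K+j)^3}.$$

Therefore

$$\beta_j\le1+\frac C{K+j},\qquad v_j\le\frac1{(2j+3)^2}+\delta_j,\qquad \delta_j=\frac{C}{(j+1)^{1/2}(K+j)^{3/2}}. \tag{2.5}$$

Let $\tilde d_k$ be the sum in Lemma 3 with every $\beta_j$ replaced by one. The intervals are disjoint, so $d_k\le C(1+k/K)^C\tilde d_k$.

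In a family of total length $k\ge1$, the last interval ends at some $j\ge k-1$. That interval is determined by $j$ and the rest of the family. Hence

$$\tilde d_k\le\Big(\sum_{j\ge k-1}v_j\Big)\sum_{i<k}\tilde d_i\le\Big(\frac1{4k}+\frac C{K+k}\Big)\sum_{i<k}\tilde d_i . \tag{2.6}$$

Iteration gives $\sum_{i\le k}\tilde d_i\le C(1+k)^{1/4}(1+k/K)^C$. Substitution in (2.6) proves (2.3).

In the special case, $A\le1$ gives $\beta_j\le1$ and $d_k\le\tilde d_k$. Moreover,

$$v_j\le\|(\alpha-\zeta)e_j\|^2\le Cr^j(j+1)^{-2}. \tag{2.7}$$

Let $\Sigma_j$ be the total weight, with each $\beta$ replaced by one, of the families contained in $[0,j)$. Let $\Gamma_j$ be the same sum with the extra factor $(j-j')/(j+1)$. Here $j'$ is the largest integer in the family, or $-1$ if it is empty. Then $\Sigma_0=\Gamma_0=1$, $0\le\Gamma_j\le\Sigma_j$, and

$$\Sigma_{j+1}=\Sigma_j+(j+1)v_j\Gamma_j,\qquad (j+2)\Gamma_{j+1}=(j+1)\Gamma_j+\Sigma_{j+1}.$$

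Put $\Phi_j=\Sigma_j+\mu\Gamma_j$. The number $\mu$ satisfies $\mu^2+\mu=\tfrac14$, so that

$$\tfrac14\Gamma_j+\mu(\Sigma_j-\Gamma_j)=\mu\Phi_j.$$

By (2.5) and (2.7),

$$\Phi_{j+1}\le\Phi_j\left[1+\frac\mu{j+1}+(j+1)\delta_j+\frac C{(j+1)^2}\right].$$

Since $\sum_{j<K}(j+1)\delta_j\le C$, we get $\Sigma_K\le CK^\mu$. The remaining growth of $\Sigma_j$ is at most $\prod_{j\ge K}(1+(j+1)v_j)$, which is bounded by (2.7). Thus $\sum\tilde d_k\le CK^\mu$. The second part of (2.4) follows from (2.7) and the first inequality in (2.6). ∎

By rotation invariance, $\mathbb E|F(t)|^2=\sum d_k$ at every point of the circle. Lemmas 2 and 4 and the independence of $f,g$ therefore give

$$\|sU\|=O_P(\|s\|K^{\mu-1}),\qquad \|U\|=O_P(K^{\mu-1}), \tag{2.8}$$

where $O_P$ denotes a bound in probability.

### 2.4 Correlation of the Reference with the Noise

Define

$$V(z)=f(z)\,\overline{U_f(1/\bar z)}=f(z)\prod_{f(\zeta)=0,\ |\zeta|<r}\frac{1-z\bar\zeta/|\zeta|}{1-z/\zeta}.$$

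The zeros of $f$ cancel the poles, so $V$ is analytic in the disc and $V(0)=a_0$. Put $a_k=0$ for $k<0$. The Laurent expansion in $r<|z|<1$ gives

$$V_j=\sum_{i\ge0}\overline{(U_f)_i}\,a_{i+j},\qquad V_j=0\ \text{ for } j<0. \tag{2.9}$$

**Lemma 5:** $\mathbb E|V_k/a_0|^2\le C(1+k)^{-3/4}(1+k/K)^C$.

*Proof:* For $r<R<1$, take $A=1$ on $(0,r)$, $A=1/\rho$ on $[r,R)$, and $A=\rho$ on $[R,1)$. Then (2.3) holds for

$$F=G_R\prod_{|\zeta|<r}\frac{1-z\bar\zeta/|\zeta|}{1-z/\zeta},\qquad G_R=\prod_{|\zeta|<R}\frac{1-z/\zeta}{1-z\bar\zeta}.$$

By Fatou's lemma, it suffices to show that $G_R\to f/a_0$ coefficientwise in probability as $R\to1$. This is a version of the reconstruction in Ref. 8, Theorem 6.

By the Poisson–Jensen formula, the coefficient of $z^l$, $l\ge1$, in $\log(f/a_0)-\log G_R$ is

$$2R^{-l}\int t^{-l}\log|f(Rt)|+\frac{R^{-2l}-1}{l}\sum_{|\zeta|<R}\bar\zeta^{\,l}.$$

Both terms have mean zero. For $t\ne t'$, the correlation of $f(Rt)$ and $f(Rt')$ tends to zero. The variance of the first term thus tends to zero by dominated convergence. The sum in the second term has variance at most $1/(1-R^2)$, so that term has variance $O(1-R)$. ∎

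**Lemma 6:** Let $\chi=\sum_{|l|\le n}\chi_lt^l$, with $\chi_0=1$ and $\|\chi\|\le\kappa^2$. Write $U=U_fU_g=\sum U_iz^i$, and put

$$X=\sum_l\chi_l\sum_{i\ge0}U_i\bar a_{i+l}.$$

For each $\delta>0$, $|X|\ge M^{-1/2-\delta}$ with high probability.

*Proof:* Write $F=U_g/U_g(0)$. By (2.9), $X=U_g(0)\bar a_0\,Y(1,1)$, where

$$Y(\omega,\omega')=\sum_{i,j\ge0}\chi_{j-i}F_i\,\overline{(V_j/a_0)}\,\omega^i\omega'^j .$$

The series converges absolutely on the closed bidisc, and $Y(0,0)=1$. Independent rotations of $f$ and $g$ show that $Y(\omega,\omega')$ has the same distribution at every point of the torus. Write $Y=Y(1,1)$. Parseval's identity gives

$$\mathbb E|Y|^2=\sum_l|\chi_l|^2\sum_{i\ge\max(0,-l)}\mathbb E|F_i|^2\,\mathbb E|V_{i+l}/a_0|^2 .$$

The terms with $i\ge m$ contribute $o(1)$, by (2.4) and Lemma 5. In the others, $i$ and $i+l$ are at most $2M$, and $M/K\le2\log^3M$. Use (2.3), Lemma 5, the Cauchy–Schwarz inequality and $\sum(1+i)^{-3/2}<\infty$. The result is $\mathbb E|Y|^2\le C(\log M)^C$.

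On the other hand, Jensen's inequality for analytic functions, applied in each variable, gives $\mathbb E\log|Y|\ge\log|Y(0,0)|=0$. Hence

$$\mathbb E\log^-|Y|\le\mathbb E\log^+|Y|\le C\log\log M.$$

By Markov's inequality, $|Y|\ge M^{-\delta/2}$ with high probability. Lemma 2 completes the proof. ∎

### 2.5 Evaluation of the Receiver

*Proof of Theorem 2:* In each of the two cases below, $p$ and $p^*$ share their first $m$ coefficients with $f$ and $g$. By Lemma 1 and (2.2), we may replace $u$ by $U$, or by the corresponding Taylor polynomial $\tilde u$ of $U$. With high probability this changes $Z$ by $O(M^{-8})$, since $\|s\|_\infty\le M$ and $\|p\|^2\le5M$.

*Noise alone.* Write $w=w^e+w^c$, where $w^e$ contains the $m$ lowest and $m$ highest terms. Choose the later coefficients of $f$ and $g$ independently of $w$. Then $\psi=\bar s\tilde u$ and $w^e$ are jointly independent of $w^c$.

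The frequencies of $\psi$ lie between $-(n-2m)$ and $-(m+1)$. Those of $|w^e|^2$ have absolute value less than $m$ or greater than $n-2m$. Thus $\int\psi=\int|w^e|^2\psi=0$, and

$$\int|w|^2\psi=\int|w^c|^2\psi+\int w^c\,\overline{w^e}\,\psi+\int\overline{w^c}\,w^e\psi .$$

Condition on $f$ and $g$. The products $w_k\bar w_l$, $k\ne l$, are orthonormal, so the first term has second moment at most $M\|\psi\|^2$. Each of the others has second moment at most $\|w^e\|_\infty^2\|\psi\|^2$, and $\|w^e\|_\infty^2=O_P(m\log M)=O_P(M)$. By (2.8),

$$Z=O_P\big(\|s\|M^{1/2}K^{\mu-1}\big).$$

This is $O_P(\|s\|M^{\mu-1/2}\log^3M)$, so $P_N(A)\to0$.

*Signal plus noise.* This time write

$$w=f^\circ+g^\circ,\qquad f^\circ=\sum_{k<M-m}a_kz^k,\qquad g^\circ=\sum_{k<m}\bar b_kz^{n-k}.$$

Multiply $f$ and $g$ by independent uniform phases $e^{i\theta}$ and $e^{i\theta'}$. This changes neither their joint distribution nor $U$. The quantity

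$$\Theta(\theta,\theta')=\int\big|s+e^{i\theta}f^\circ+e^{-i\theta'}g^\circ\big|^2\,\bar sU$$

is a trigonometric polynomial of degree at most one in each angle. Its coefficient of $e^{-i\theta}$ is $\int|s|^2\overline{f^\circ}U$.

Take $\chi=|s|^2/\|s\|^2$ in Lemma 6. Its frequencies are at most $n-4m$ in absolute value. The coefficient just found therefore differs from $\|s\|^2X$ only by terms $U_i$ with $i>3m$, which are negligible by (2.2).

Let $\mathcal M$ be the geometric mean of $|\Theta|$ over the two angles. By Mahler's inequality (Ref. 11), the nine coefficients of $\Theta$ are bounded by the numbers $\binom2i\binom2j\mathcal M$, $0\le i,j\le2$. Thus each is at most $4\mathcal M$, and $|\Theta|\le16\mathcal M$.

The nonnegative variable $\log(16\mathcal M/|\Theta|)$ has mean $\log16$ over the angles. Hence $|\Theta|\ge\mathcal M/\log M$ with high probability. By Lemma 6, with high probability

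$$|Z|\ge\|s\|^2M^{-1/2-\varepsilon/8}\ge\|s\|M^{\mu-1/2+3\varepsilon/8}.$$

This exceeds the operating level. ∎

*Proof of Theorem 3:* Couple $w$ to $f,g$ as above, and take $\chi=1$. With high probability $\int u\bar w=X+O(M^{-9})$ and $\|w\|^2\le2M$. Lemma 6 and (2.8) bound the squared correlation below by

$$\frac{M^{-1-\varepsilon}}{M^{2\mu-2}\cdot M}=M^{-2\mu-\varepsilon}. \qquad ∎$$

### 2.6 A Limit for All Video Receivers

Let $p$ now have the distribution of noise alone, and let $h=|p|$ denote its envelope. Let $\Pi$ project onto the frequencies $2m\le k\le n-2m$. Put $y_\tau=\sqrt\tau\,\Pi p+\xi$, where $\xi$ is an independent standard Gaussian vector on those frequencies.

**Lemma 7:** There is an absolute $c_0>0$ such that, for large $M$ and all $\tau\le M^{-3/4}$,

$$\mathbb E\big\|\mathbb E[p\mid h,y_\tau]\big\|^2\le M^{1-c_0}.$$

The proof is in Appendix B.

*Proof of Theorem 4:* For a square-integrable complex vector $x$, the derivative in $\tau$ of the mutual information $I(x;\sqrt\tau x+\xi)$ is the minimum mean square error in estimating $x$ (Ref. 12). Apply this to $x=\Pi p$, both unconditionally and conditionally on $h$. Since $h$ and $y_\tau$ are independent given $x$,

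$$I(h;y_\tau)=I(x;y_\tau)-I(x;y_\tau\mid h)\le\int_0^\tau\mathbb E\|\mathbb E[x\mid h,y_v]\|^2dv\le\tau M^{1-c_0}.$$

Take $c=\min(c_0/2,1/8)$ and $\tau\le2M^{c-1}$. By Pinsker's inequality, the distribution of $h$ given $y_\tau$ approaches that of $|w|$ in mean total variation.

Put $s=\sqrt\tau\,y_\tau/(1+\tau)$. Its coefficients have variance $\tau/(1+\tau)$, which covers every variance allowed in the theorem. Given $s$, the polynomial $p$ is Gaussian with mean $s$. Its variance is $1/(1+\tau)$ on the range of $\Pi$, and one elsewhere. Its relative entropy from $s+w$ is thus at most $M\tau^2\to0$. A second use of Pinsker's inequality finishes the proof. ∎

## 3. CONCLUSIONS

The square-root law is not a limit on receivers that see the whole envelope. For time-spread signals clear of the band edges, the exponent can be reduced to any number above $\sqrt2-1$. For typical Gaussian signals it cannot be reduced to zero.

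The gain comes from Lemma 4. The crude count (2.6) gives growth exponent $1/4$, which would reproduce the square-root law exactly. Counting the disjoint intervals more carefully replaces $1/4$ by the positive root of $\mu^2+\mu=1/4$.

The results are asymptotic and assume the finite Fourier model, with a sharp band edge and no noise added after the detector. It is not claimed that $\sqrt2-1$ is the best exponent. Theorem 4 does not give a lower bound for a particular signal such as a sinusoid.

## APPENDIX A

This appendix proves Lemma 1. The following statements hold with high probability.

1. On $|z|\le1-1/(2K)$, the difference $f-\tilde f$ is negligible and $|f'|,|f''|\le M^4$. Apply Markov's inequality to the corresponding series of absolute values.

2. At every zero of $f$, $|f'|>M^{-1}$. The density of $f(z)$ at zero is $(1-|z|^2)/\pi$. By the Kac–Rice formula (Ref. 9), the expected number of exceptions is at most $M^{-2}$.

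3. On $|z|=r$, $|f|\ge M^{-6}/2$. At each of $M^{11}$ equally spaced points, the probability that $|f|\le M^{-6}$ is at most $M^{-12}$. Use a union bound and statement 1.

By statement 3 and Rouché's theorem, $f$ and $\tilde f$ have the same number of zeros in $|z|<r$, and this number is at most $n$.

Draw a disc of radius $M^{-20}$ about each of these zeros of $f$. By statements 1–3 and Taylor's formula, the discs are disjoint and lie in $|z|<r$, and $|f|\ge M^{-21}/2$ on their boundaries. Each therefore contains exactly one zero of $\tilde f$.

For $|z|=1$ and $|\zeta|\le r$, a factor of (1.1) has modulus at most one and is $3K$-Lipschitz in $\zeta$. Hence $\|U_{\tilde f}-U_f\|_\infty\le3KnM^{-20}$. ∎

## APPENDIX B

This appendix proves Lemma 7. By rotation invariance it suffices to estimate $p(1)$. We shall reveal everything except the reflections of some zeros on the way to the point 1, and show that these scramble its phase.

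**Step 1. The conditional distribution.** Let $\Lambda$ be a large constant, chosen below. Let $\mathcal J$ consist of the integers $j$ with $M^{1/2}\le\Lambda^j\le M^{3/4}$, so that $|\mathcal J|\ge c\log M$. Put $z_j=1-\Lambda^{-j}$.

Call $j$ *active* if $H=pp^*$ has exactly one zero $\zeta_j$ within $\Lambda^{-j}/10$ of $z_j$. Put $\sigma_j=1$ if this zero belongs to $p$, and $\sigma_j=-1$ otherwise. Write

$$p=q\prod_{j\text{ active},\ \sigma_j=1}B_{\zeta_j},\qquad B_\zeta(z)=\frac{|\zeta|}{\zeta}\,\frac{\zeta-z}{1-\bar\zeta z}.$$

Then $q$ is a polynomial with the same envelope as $p$. For large $M$, we have $\operatorname{Re}B_{\zeta_j}(1)\le0$.

In terms of the leading coefficient $p_n$ and the zeros $\omega_i$ of $p$, Lebesgue measure has density proportional to $|p_n|^{2n}\prod_{i<k}|\omega_i-\omega_k|^2$. For a zero $\zeta$ of $p$, the map $p\mapsto p/B_\zeta$ sends $(p_n,\zeta)$ to $(|\zeta|p_n,1/\bar\zeta)$ and preserves $\|p\|$. Its Jacobian is therefore

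$$\prod_{\omega_i\ne\zeta}|B_\zeta(\omega_i)|^{-2}=\frac{|p^*(\zeta)|^2}{(1-|\zeta|^2)^2|p'(\zeta)|^2}. \tag{B.1}$$

This gives the conditional odds in favor of reflecting $\zeta$ outward. Since $|B_\zeta(1/\bar\omega)|=1/|B_\zeta(\omega)|$, it follows that

$$P(\sigma\mid q)\propto\exp\Big(\sum_j\theta_j\sigma_j-\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big).$$

Here the $\theta_j$ depend only on $q$, and $0\le J_{ij}=-\log|B_{\zeta_i}(\zeta_j)|\le C\Lambda^{-|i-j|}$.

**Step 2. Many choices are undecided.** We claim that there are absolute constants $\pi_0,C_0>0$ such that, for each sufficiently large fixed $\Lambda$, at least $2\pi_0|\mathcal J|$ indices are active with $|\theta_j|\le C_0$, except with probability $M^{-c}$.

Set

$$X_j(\lambda)=\Lambda^{-j/2}p(z_j+\Lambda^{-j}\lambda),$$

and define $X_j^*$ from $p^*$ in the same way. Suppose that

$$|X_j-\lambda|\le\tfrac1{100},\qquad |X_j^*-1|\le\tfrac1{100}\qquad\text{on }|\lambda|\le\tfrac14. \tag{B.2}$$

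Rouché's theorem shows that $j$ is active and $\sigma_j=1$. Cauchy's estimate bounds (B.1) above and below by absolute constants. Since $\sum_iJ_{ij}\le C/\Lambda$, we obtain $|\theta_j|\le C_0$.

Let $\tilde X_j$ and $\tilde X_j^*$ retain only the terms of $p$ and $p^*$ with $\Lambda^{j-1/2}\le k<\Lambda^{j+1/2}$. For large $M$, all these functions are independent. As $M\to\infty$ and then $\Lambda\to\infty$, their covariances converge, uniformly in $j$, to $1/(2-\lambda-\bar\lambda')$. This is the covariance of

$$\frac{\sqrt2}{2-\lambda}\,f\!\left(\frac\lambda{2-\lambda}\right),$$

which approximates any given polynomial on $|\lambda|\le1/4$ with positive probability.

Thus $\tilde X_j,\tilde X_j^*$ satisfy (B.2), with $1/200$ in place of $1/100$, with probability at least $4\pi_0$. Here $\pi_0$ is independent of large $\Lambda$. By Hoeffding's inequality, at least $3\pi_0|\mathcal J|$ indices do so, except with probability $e^{-c|\mathcal J|}$.

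Let $\Delta_j=\sup_{|\lambda|\le1/4}|X_j-\tilde X_j|$. Cauchy's formula on $|\lambda|=1/2$ gives

$$\mathbb E\Delta_j^2\le C\Lambda^{-j}\sum_{k\text{ omitted}}e^{-k\Lambda^{-j}}\le C\Lambda^{-1/2}.$$

Also $\Delta_j\le\sum_k|p_k|\psi_j(k)$, where $\psi_j(k)=\Lambda^{-j/2}e^{-k\Lambda^{-j}/2}$. Since $\langle\psi_i,\psi_j\rangle\le C\Lambda^{-|i-j|/2}$, the seminorm $(\sum\Delta_j^2)^{1/2}$ is at most $C\|p\|$.

For large $\Lambda$, Gaussian concentration now gives $\sum\Delta_j^2\le10^{-5}\pi_0|\mathcal J|$, except with probability $e^{-c|\mathcal J|}$. The same holds for $p^*$. At most $\pi_0|\mathcal J|$ indices then have either remainder greater than $1/200$. This proves the claim.

**Step 3. Removing the interaction.** We use the coupling of Ref. 13. Given $p$, independently join each active pair $i,j$ having $\sigma_i\ne\sigma_j$ by a bond, with probability $1-e^{-2J_{ij}}$. Let $\mathcal G$ be generated by $q$ and the bonds. Given $\mathcal G$, the distribution of $\sigma$ is proportional to $\exp\sum\theta_j\sigma_j$, restricted by $\sigma_i\ne\sigma_j$ on each bond. In particular, each spin without a bond is independent of all the others.

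Given $p$, the expected number of bonds is at most $C|\mathcal J|/\Lambda$. Fix $\Lambda$ large. By Chernoff's bound there are at most $\pi_0|\mathcal J|/2$ bonds, except with probability $e^{-c|\mathcal J|}$. With Step 2, this leaves at least $\pi_0|\mathcal J|$ isolated spins having $|\theta_j|\le C_0$.

Put $\Psi=p(1)/q(1)$, which has modulus one. Because $\operatorname{Re}B_{\zeta_j}(1)\le0$, each such spin contributes to $\mathbb E[\Psi\mid\mathcal G]$ a factor of modulus at most $1-c$. Hence

$$\mathbb E\big|\mathbb E[\Psi\mid\mathcal G]\big|\le M^{-c}. \tag{B.3}$$

**Step 4. The observation $y_\tau$.** Since $\|1-B_\zeta\|^2=2(1-|\zeta|)$,

$$\|p-q\|\le\|p\|_\infty\sum_j\|1-B_{\zeta_j}\|\le C\|p\|_\infty M^{-1/4}.$$

Replace $y_\tau$ by $\sqrt\tau\,\Pi q+\xi$. This changes its joint distribution with $p$ and the bonds by at most

$$\sqrt\tau\,\mathbb E\|p-q\|\le CM^{-1/8}\sqrt{\log M}$$

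in total variation. The replacement is independent of $p$ given $\mathcal G$. Testing $\Psi$ against bounded functions of the conditioning variables, we conclude from (B.3) that

$$\mathbb E\big|\mathbb E[\Psi\mid\mathcal G,y_\tau]\big|\le M^{-c}.$$

Finally, $\mathcal G$ determines $h$ and $q(1)$, and $\mathbb E|p(1)|^4=2M^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big|\mathbb E[p(1)\mid h,y_\tau]\big|^2\le\mathbb E\Big[|p(1)|^2\big|\mathbb E[\Psi\mid\mathcal G,y_\tau]\big|^2\Big]\le\sqrt2\,M^{1-c/2}. \qquad ∎$$

## BIBLIOGRAPHY

**On Detection from the Envelope:**

1. Peterson, W. W., and Birdsall, T. G., *The Theory of Signal Detectability*, Parts I and II, Electronic Defense Group Technical Report No. 13, University of Michigan, 1953.

   Section 4.5 is the source of the problem. Its likelihood ratio is correct for the samples it uses.

2. Marcum, J. I., *A Statistical Theory of Target Detection by Pulsed Radar: Mathematical Appendix*, RAND Corporation, 1948.

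3. Walther, A., "The Question of Phase Retrieval in Optics," *Optica Acta*, Vol. 10, p. 41, 1963.

4. Mecozzi, A., and Shtaif, M., "Information Capacity of Direct Detection Optical Transmission Systems," *J. Lightwave Technol.*, Vol. 36, p. 689, 2018.

5. Tasbihi, A., and Kschischang, F. R., "On the Capacity of Waveform Channels Under Square-Law Detection of Time-Limited Signals," arXiv:2001.08138.

   Refs. 4 and 5 compare the whole envelope with the coherent input by counting reflections of zeros.

6. Voelcker, H., "Demodulation of Single-Sideband Signals via Envelope Detection," *IEEE Trans. Commun. Technol.*, Vol. 14, p. 22, 1966.

7. Mecozzi, A., Antonelli, C., and Shtaif, M., "Kramers–Kronig Coherent Receiver," *Optica*, Vol. 3, p. 1220, 2016.

**On Random Zeros:**

8. Peres, Y., and Virág, B., "Zeros of the i.i.d. Gaussian Power Series: A Conformally Invariant Determinantal Process," *Acta Math.*, Vol. 194, p. 1, 2005.

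   Its determinant formula is the main outside result used here.

9. Hough, J. B., Krishnapur, M., Peres, Y., and Virág, B., *Zeros of Gaussian Analytic Functions and Determinantal Point Processes*, American Mathematical Society, 2009.

10. Ehrhardt, T., and Rider, B., "Perturbed Toeplitz Operators and Radial Determinantal Processes," arXiv:1102.2682.

    Related operator methods are applied there to radial determinantal processes.

**On Related Topics:**

11. Mahler, K., "On Some Inequalities for Polynomials in Several Variables," *J. London Math. Soc.*, Vol. 37, p. 341, 1962.

12. Guo, D., Shamai, S., and Verdú, S., "Mutual Information and Minimum Mean-Square Error in Gaussian Channels," *IEEE Trans. Inform. Theory*, Vol. 51, p. 1261, 2005.

13. Edwards, R. G., and Sokal, A. D., "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang Representation and Monte Carlo Algorithm," *Phys. Rev. D*, Vol. 38, p. 2009, 1988.
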